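# From Batch Size to Uplink Rate: A Gaussian Simulation Theorem for High-Dimensional Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-distortion analyses of federated learning (FL) count the bits needed to deliver an unbiased gradient estimate to SGD. They leave open whether another code or optimizer could learn with fewer bits. This paper gives a converse for arbitrary codes and optimizers. We consider any rotation-invariant class of smooth objectives with bounded gradients on a ball, convex or not. The gradient noise is isotropic Gaussian, and devices keep no private memory between rounds. The dimension tends to infinity with the numbers of rounds and devices fixed, and algorithms must tolerate vanishingly small numerical errors.

We prove that every protocol spending $R$ nats per parameter on each gradient can be simulated by an uncompressed algorithm whose noise variance is multiplied by any factor below $1/(1-e^{-2R})$. For $K$ identical devices, this determines the minimum sum rate at a target accuracy up to an additive logarithmic term. If uncompressed learning needs batch size $b$, with $1\ll b\ll K$ and a bounded gradient-to-noise ratio, the minimum is $(1+o(1))\,b/2$ nats per parameter per round, whatever the problem. Finally, we apply the results to convex and non-convex learning.

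## I. Introduction

In federated learning (FL) [1], an edge server trains a model by repeatedly collecting stochastic gradients from edge devices. Each gradient is as large as the model, so uplink communication is a major cost. The basic question is how many bits are needed to reach a given accuracy.

Zhang, Tao and Wang [2], [3] modeled one training round as a quadratic Gaussian CEO problem [4] with an unbiased decoder. For $K$ devices, gradient variance $G^2$, noise variance $\sigma^2$ and distortion $D$, they gave the sum rate per parameter

$$R_{\rm sum}(D)=-\frac K2\log\Big(1-\frac{\sigma^2}{KD}\Big)+\frac12\log\Big(1+\frac{G^2}{D}\Big).\tag{1}$$

They then combined (1) with a convergence guarantee for SGD. This gives the cost of one architecture, but not a lower bound for learning. A protocol may use biased codes, decode many rounds jointly, or never estimate a gradient at all.

Converses for arbitrary encoders have been proved one function class at a time. The bounds of [5], [6] treat convex and strongly convex Lipschitz objectives up to constant or slowly growing factors. Nonsmooth objectives with exact gradients are treated in [7], and quadratics with Gaussian noise in [8]. Sharp constants are known for Gaussian mean estimation [9], [10] and for the contraction factor of quantized gradient descent [11]. In the other direction, particular random codes are known to behave like additive Gaussian noise [12], [13].

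To our knowledge, no existing result says that these Gaussian codes are nearly optimal for a general learning problem. Comparing explicit upper and lower bounds cannot show this, because for most problems the optimal accuracy is unknown even without compression.

We therefore compare the compressed and uncompressed problems directly. Our setting has a rotation-invariant class of smooth objectives, isotropic Gaussian noise and devices without private memory. The dimension grows at a fixed number of rounds and devices. The contributions are as follows.

- *Simulation results:* Every protocol that tolerates vanishing numerical errors can be simulated from uncompressed gradients with any noise variance below $\sigma^2/(1-e^{-2R})$. This holds for IID and non-IID data and needs no convexity. Without numerical errors, we show that no protocol beats the best linear method at that noise level on a randomly rotated objective.
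- *Communication efficiency analysis:* For identical devices, let $D$ be the largest gradient variance at which the problem can be solved. We show that the first term of (1) is necessary for every protocol and that the whole of (1) is sufficient. When noise dominates, rate $R$ multiplies the optimal number of rounds by $(1+o(1))/(1-e^{-2R})$ on every nondegenerate problem. For smooth convex learning, we determine the total cost at high accuracy within a factor of $2.32$.

## II. Federated Learning

This section defines the learning problems and their optimal accuracy under error-free communication. Logarithms are natural and all maps are Borel measurable. We write $\mathcal N(v)$ for the centered Gaussian law on $\mathbb R^P$ with covariance $(v/P)I$, so $v$ is the total variance.

### A. System Model

The model $w$ lies in the ball $\mathcal W=\{w\in\mathbb R^P:\|w\|\le A\}$, and $\mathrm{Proj}$ denotes projection onto $\mathcal W$. An *instance* is a tuple $(g_1,\dots,g_K,\ell)$.

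- The gradient field $g_k:\mathcal W\to\mathbb R^P$ of device $k$ is $L$-Lipschitz and satisfies $\|g_k\|\le G$.
- The criterion $\ell:\mathcal W\to[0,H]$ is $H$-Lipschitz.

Typically $g_k=\nabla F_k$, and $\ell$ is $F-\min F$ or $\|\nabla F\|^2$ for the global objective $F$.

A *problem* specifies a nonempty set of instances for each $P$, with $A,L,G,H$ independent of $P$. We require it to be *rotation invariant*: with each instance and each orthogonal matrix $U$, it contains

$$\big(Ug_1(U^\top\cdot),\dots,Ug_K(U^\top\cdot),\ \ell(U^\top\cdot)\big).\tag{2}$$

The usual classes of convex, strongly convex and non-convex smooth objectives have this property. A problem is *IID* if $g_1=\dots=g_K$ in every instance.

### B. Accuracy Under Error-Free Communication

In round $t=1,\dots,T$, the server broadcasts $w(t)\in\mathcal W$ and receives

$$X_k(t)=g_k(w(t))+W_k(t)+\Delta_k(t),\qquad k=1,\dots,K.\tag{3}$$

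The noises $W_k(t)\sim\mathcal N(D_k)$ are independent. The $\Delta_k(t)$ are *numerical errors* of norm at most $\delta$. They may depend on the instance, the models broadcast so far, the noises up to the current round, and private randomness.

The server uses any randomized algorithm and outputs $w(T+1)\in\mathcal W$. For $\mathbf D=(D_1,\dots,D_K)$, define

$$\mathcal G_T(\mathbf D)=\inf\ \lim_{\delta\downarrow0}\ \limsup_{P\to\infty}\ \sup\ \mathbb E\,\ell(w(T+1)).\tag{4}$$

The infimum is over sequences of algorithms indexed by $P$. The supremum is over instances and numerical errors.

An algorithm may average observations or add independent Gaussian noise to them. The resulting errors remain admissible, because the original noises can be resampled privately from their conditional law. Hence $\mathcal G_T$ is nondecreasing.

For an IID problem, $\mathcal G_T(\mathbf D)$ equals the value $\mathcal G_T(D)$ for a single observation of variance $D=(\sum_k1/D_k)^{-1}$. In one direction, take a weighted average. In the other, copy the single observation $K$ times and add noise with covariance matrix $\mathrm{diag}(D_k)-D\mathbf 1\mathbf 1^\top\succeq0$.

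## III. Multiterminal Source Coding Problem in FL

We now limit the uplink rate. The performance measure is the accuracy of the final model.

### A. Gradient Distribution

In round $t$, device $k$ observes

$$Y_k(t)=g_k(w(t))+N_k(t)+\Delta_k(t).\tag{5}$$

We make the following assumptions.

- The noises $N_k(t)\sim\mathcal N(\sigma_k^2)$, with $\sigma_k>0$, are independent over devices and rounds. With equal variances, this is the noise model behind (1).
- The true gradients are determined by the instance and the broadcast models. They need not be Gaussian or independent over rounds, as they are in [2].
- The numerical errors are as in Section II-B.

### B. Problem Formulation

In a *protocol* with rates $\mathbf R=(R_1,\dots,R_K)$, all parties share unlimited common randomness and see all earlier messages. The devices speak in turn in each round. Device $k$ sends one of at most $e^{PR_k}$ messages, chosen as any function of $Y_k(t)$, the earlier messages and the common randomness.

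The models $w(1),\dots,w(T+1)\in\mathcal W$ are arbitrary functions of the earlier messages and the common randomness. Let $\mathcal E_T(\mathbf R)$ be the quantity (4) with the infimum taken over such protocols.

*Remark 1:* We impose no unbiasedness constraint, distortion constraint or update rule. However, a message may depend on only one raw gradient. Error feedback based on stored raw gradients is therefore excluded, as are several local steps per round.

## IV. Simulation Results

For positive rates, define

$$\underline D_k=\frac{\sigma_k^2}{1-e^{-2R_k}},\qquad \overline D_k=\underline D_k+\frac{G^2}{e^{2R_k}-1}.\tag{6}$$

**Theorem 1.** *Consider any problem as defined in Section II-A and any $T$. If $0<D_k<\underline D_k$ and $D_k'>\overline D_k$ for all $k$, then*

$$\mathcal G_T(\mathbf D)\ \le\ \mathcal E_T(\mathbf R)\ \le\ \mathcal G_T(\mathbf D').\tag{7}$$

*Remark 2:* The left inequality is the main result. Its proof turns a protocol into an uncompressed algorithm that uses the same number of rounds and does not know the instance. Since $\overline D_k/\underline D_k\le1+G^2/\sigma_k^2$, the two noise levels nearly agree when local gradients are dominated by noise.

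The proof uses numerical errors to blur inner products that the simulating algorithm knows only approximately. We do not claim Theorem 1 for $\delta=0$. For that case we have an instance-wise result.

A *linear method* is an uncompressed algorithm of the form

$$w(t)=\mathrm{Proj}\Big(\sum_{s<t}\sum_{k}a_{t,s,k}X_k(s)+\sum_{s=1}^{T+1}c_{t,s}O_s\Big),\tag{8}$$

where the coefficients are deterministic and the $O_s\sim\mathcal N(1)$ are independent.

**Theorem 2.** *Let $\delta=0$ and $0<D_k<\underline D_k$. Take any sequence of instances and any sequence of $T$-round protocols with rates $\mathbf R$. Let $\epsilon_P$ be the protocol's expected criterion on a uniformly rotated copy of the instance. Then there are $T$-round linear methods, with noise variances $\mathbf D$ and coefficients bounded uniformly in $P$, whose expected criterion is at most $\epsilon_P+o(1)$. The coefficients may depend on the instance.*

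Thus an objective that is hard for all linear methods becomes, after a random rotation, hard for all protocols.

Achievability follows from standard channel simulation (Appendix A). The converse has three steps.

1. A Bessel inequality limits how well the messages can align with the noise vectors (Appendix B).
2. Every broadcast model is then a linear combination of raw gradients plus a residual. The residuals are jointly at least as large as those of independent unbiased Gaussian quantizers (Appendix C).
3. An uncompressed algorithm can therefore hide its extra noise inside these residuals and run the protocol as a subroutine (Appendix D).

## V. Communication Efficiency of Federated Learning

In this section the problem is IID and $\sigma_k=\sigma$ for all $k$.

### A. Sum-Rate-Accuracy Function

For a target accuracy $\epsilon$, define

$$R^\star=\inf\Big\{\sum_kR_k:\mathcal E_T(\mathbf R)\le\epsilon\Big\},\qquad D^\star=\sup\{D:\mathcal G_T(D)\le\epsilon\}.$$

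Then $b=\sigma^2/D^\star$ is the critical batch size, possibly fractional, for uncompressed learning in $T$ rounds.

**Theorem 3.** *For every IID problem, $T$ and $\epsilon$ with $0<b<K$,*

$$-\frac K2\log\Big(1-\frac bK\Big)\le R^\star\le-\frac K2\log\Big(1-\frac bK\Big)+\frac12\log\Big(1+\frac{bG^2}{\sigma^2}\Big).\tag{9}$$

*The right side equals $R_{\rm sum}(D^\star)$.*

*Proof:* Suppose $\mathcal E_T(\mathbf R)\le\epsilon$. Raising the rates slightly, we may assume they are positive. Theorem 1 gives $D^\star\ge(\sum_k1/\underline D_k)^{-1}$. By concavity,

$$b\le\sum_k(1-e^{-2R_k})\le K\big(1-e^{-2\sum_kR_k/K}\big).$$

This is the lower bound.

For the upper bound we use a predictive form of successive Wyner–Ziv coding [14]. Take $D>\sigma^2/K$ with $\mathcal G_T(D)\le\epsilon$. Put $\beta=KD-\sigma^2$ and

$$s_k=\Big(\frac1{G^2}+\frac k{KD}\Big)^{-1},\qquad m_k=\frac{s_k}{KD}\sum_{j\le k}X_j .$$

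In each round, device $k$ encodes $Y_k-m_{k-1}$ by Lemma 1 of Appendix A, and the server adds $m_{k-1}$ back. Up to $o(1)$ in total variation, this gives $X_k=Y_k+Z_k$ with independent $Z_k\sim\mathcal N(\beta)$, provided the rate is large enough.

To find that rate, let $g$ be the true gradient. By induction on $k$,

$$Y_k-m_{k-1}=\frac{s_{k-1}}{G^2}\,g+N_k-\frac{s_{k-1}}{KD}\sum_{j<k}(N_j+Z_j)+O(\delta).$$

With probability $1-o(1)$, its squared norm is at most $\sigma^2+s_{k-1}+O(\delta)+o(1)$. So it suffices that $R_k$ exceed

$$\frac12\log\Big(1+\frac{\sigma^2+s_{k-1}}\beta\Big)=\frac12\log\frac{KD}{\beta}+\frac12\log\frac{s_{k-1}}{s_k}.$$

These numbers sum to $R_{\rm sum}(D)$. The average of the $X_k$ has noise variance $D$, so $R^\star\le R_{\rm sum}(D)$. Let $D\uparrow D^\star$. ∎

*Remark 3:* The ratio of the two sides of (9) is at most $1+b^{-1}\log(1+bG^2/\sigma^2)$. It tends to one if $G/\sigma\to0$, and also if $b\to\infty$ with $G/\sigma$ bounded. If in addition $b/K\to0$, then $R^\star\sim b/2$. Each stochastic gradient that the problem needs then costs half a nat per parameter. For Gaussian mean estimation this constant appears in [10]. Theorem 3 shows that it does not depend on the problem.

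### B. Convex Learning

Consider all convex $F$ on $\mathcal W$ whose gradient is $L$-Lipschitz and bounded by $G$, with $\ell=F-\min_{\mathcal W}F$. Let $B(\epsilon)$ be the infimum of the total rate $T\sum_kR_k$ over all $K,T,\mathbf R$ with $\mathcal E_T(\mathbf R)\le\epsilon$.

**Corollary 1.** *For fixed $A,L,G,\sigma>0$, as $\epsilon\to0$,*

$$\Big(\frac{\log3}2-\frac13-o(1)\Big)\frac{A^2\sigma^2}{\epsilon^2}\le B(\epsilon)\le\Big(\frac12+o(1)\Big)\frac{A^2\sigma^2}{\epsilon^2}.\tag{10}$$

*Proof:* Averaged projected SGD started at the origin has error at most $A\sqrt{D/T}+LA^2/(2T)$ [15, Theorem 6.3]. For fixed $T$, numerical errors change this by $O(\delta)$. With $T=\lceil\epsilon^{-3/2}\rceil$, some $D=(1-o(1))T\epsilon^2/A^2$ therefore suffices. The code of Theorem 3 with $K\to\infty$ gives

$$B(\epsilon)\le\frac{T\sigma^2}{2D}+\frac T2\log\Big(1+\frac{G^2}D\Big).$$

The last term is $o(\epsilon^{-2})$, which proves the upper bound.

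For the lower bound, fix a unit vector $u$ and write $w_\perp=w-\langle u,w\rangle u$. Put $a=(1+\sqrt\epsilon)\epsilon/A$, $\nu=\sqrt2a/L$ and

$$F(w)=-a\langle u,w\rangle+\sqrt2a\Big(\sqrt{\|w_\perp\|^2+\nu^2}-\nu\Big).$$

For small $\epsilon$, this function is in the class, and its minimum is $-aA$. Its gradient is $\lambda w-\mu u$, where

$$\lambda=\frac{\sqrt2a}{\sqrt{\|w_\perp\|^2+\nu^2}}\le L,\qquad \mu=a+\lambda\langle u,w\rangle .$$

Run a linear method with bounded coefficients and variances $D_k<\underline D_k$. Let $1/D=\sum_k1/D_k$, let $\mu_s$ be the value of $\mu$ at $w(s)$, and put $S_t=\sum_{s<t}\mu_s^2/D$. Below, $o_p(1)$ denotes a term tending to zero in probability as $P\to\infty$.

Projection only rescales a vector. So, by induction, $w(t)$ is a combination with bounded random coefficients of the $O_s$ and the vectors $W_k(s)-\mu_su$ for $s<t$. Call the latter coefficients $\alpha_{s,k}$. The Gaussian vectors and $u$ are asymptotically orthogonal, so

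$$\langle u,w(t)\rangle=-\sum\alpha_{s,k}\mu_s+o_p(1),\qquad \|w_\perp(t)\|^2\ge\sum\alpha_{s,k}^2D_k-o_p(1).$$

Cauchy–Schwarz gives $|\langle u,w(t)\rangle|\le\sqrt{S_t}\,\|w_\perp(t)\|+o_p(1)$. Hence $|\mu_t|\le a(1+\sqrt{2S_t})+o_p(1)$.

The concave function $\Phi(S)=\int_0^S(1+\sqrt{2z})^{-2}dz$ therefore satisfies

$$\Phi(S_{t+1})-\Phi(S_t)\le a^2/D+o_p(1).$$

Suppose $Ta^2/D<\Phi(2)=\log3-\frac23$. Then $S_{T+1}<2$ with probability $1-o(1)$, so $F(w(T+1))\ge-2a^2/L-o_p(1)$. The limiting error is at least $aA-2a^2/L$, which exceeds $\epsilon$ for small $\epsilon$.

By Theorem 2, a protocol of accuracy $\epsilon$ must thus have $T\sum_k1/\underline D_k\ge\Phi(2)/a^2$. Finally, $1/\underline D_k\le2R_k/\sigma^2$. ∎

*Remark 4:* The left constant in (10) exceeds $0.2159$. So SGD with Gaussian codes is asymptotically within a factor of $2.32$ of the best protocol. The remaining gap concerns uncompressed optimization.

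### C. Non-convex Learning

The relative cost of compression can be found even when the optimal optimizer is unknown. Fix an IID problem and $\epsilon$. Let $T_0(D)$ be the least $T$ with $\mathcal G_T(D)\le\epsilon$, and let $\tau=\inf_DT_0(D)/D$. Call the problem *nondegenerate* if $0<\tau<\infty$.

**Corollary 2.** *Fix a nondegenerate IID problem, $K$ and $R>0$. Let $T(R,\sigma)$ be the least $T$ with $\mathcal E_T(R,\dots,R)\le\epsilon$. Then*

$$\lim_{\sigma\to\infty}\frac{T(R,\sigma)}{T_0(\sigma^2/K)}=\frac1{1-e^{-2R}}.\tag{11}$$

*Proof:* Repeating each query and averaging gives $T_0(D')\le\lceil D'/D\rceil T_0(D)$. Hence $T_0(D)/D\to\tau$ as $D\to\infty$. For large $\sigma$, Theorem 1 gives

$$T_0\big((\underline D_1-1)/K\big)\le T(R,\sigma)\le T_0\big((\overline D_1+1)/K\big).$$

Both sides are asymptotic to $\tau\sigma^2/(K(1-e^{-2R}))$. ∎

In this limit, one bit per parameter multiplies the optimal number of rounds by $4/3$, and two bits multiply it by $16/15$.

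*Remark 5:* Corollary 2 applies to the class of $L$-smooth, possibly non-convex $F$ on $\mathbb R^P$ with $\|\nabla F\|\le G$ and $F(0)-\inf F\le\Gamma$, under $\ell=\|\nabla F\|^2$, for small $\epsilon$ and large enough $A$.

- Gradient descent with a random output iterate succeeds for small $D$ once $T>2L\Gamma/\epsilon$ and $A\ge TG/L$. So $\tau<\infty$.
- The class contains Huber functions centered anywhere on a small sphere. Locating the center to within half the radius takes $\Omega(P)$ nats by Fano's inequality, and a round supplies at most $PG^2/(2D)$ nats. So $\tau>0$.

## VI. Conclusion

We reduced rate-limited FL to uncompressed learning with inflated Gaussian noise, for every rotation-invariant smooth problem in the high-dimensional model of Sections II and III. For identical devices, the noise term of the unbiased CEO function (1) is a lower bound for all protocols, and the full function is achievable.

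We have not determined how much of the second term of (1) a given problem requires. Other open cases are non-Gaussian or anisotropic noise, devices with private memory, and a number of rounds that grows with the dimension.

## Appendix A: Achievability in Theorem 1

In the appendices, limits are taken as $P\to\infty$ along an arbitrary sequence of instances, and "whp" means with probability $1-o(1)$. Constants $C$ do not depend on $P$, the instance, the protocol or the parameter $h$ introduced below. We write $\rho_i=1-e^{-2R_i}$.

The first lemma is standard rejection sampling (compare [13]).

**Lemma 1.** *Let $s,\beta>0$ and $R>\frac12\log(1+s/\beta)$. There is a code with common randomness and at most $e^{PR}$ messages whose output on input $z$ is within $o(1)$ of $z+\mathcal N(\beta)$ in total variation, uniformly over $\|z\|^2\le s$.*

*Proof:* Let $\phi_z$ be the density of $z+\mathcal N(\beta)$ with respect to $\mathcal N(s+\beta)$. For $Z\sim\mathcal N(\beta)$,

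$$\frac1P\log\phi_z(z+Z)=\frac12\log\Big(1+\frac s\beta\Big)-\frac{\|Z\|^2}{2\beta}+\frac{\|z+Z\|^2}{2(s+\beta)}.$$

Fix $R'$ strictly between $\frac12\log(1+s/\beta)$ and $R$. The display is below $R'$ whp, uniformly in $z$.

Draw $\lfloor e^{PR}\rfloor$ common codewords from $\mathcal N(s+\beta)$. Accept each with probability $\min(1,e^{-PR'}\phi_z)$, and send the first accepted index, or index 1 if there is none. Each codeword is accepted with probability $(1-o(1))e^{-PR'}$, so whp one is accepted. Its density is proportional to $\min(\phi_z,e^{PR'})$, which is within $o(1)$ of $\phi_z$ in $L^1$. ∎

Put $\beta_k=D_k'-\sigma_k^2$. The condition $D_k'>\overline D_k$ lets us choose $s_k>\sigma_k^2+G^2$ with $R_k>\frac12\log(1+s_k/\beta_k)$. For small $\delta$, whp $\|Y_k(t)\|^2\le s_k$.

Apply Lemma 1 with a fresh codebook for each message. Up to $o(1)$ in total variation, the server receives the observations (3) with variances $\mathbf D'$. It can then run any uncompressed algorithm. This proves the right inequality in (7).

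## Appendix B: A Bessel Inequality for Codes

Conditional means of message cells are used in [10] to bound Fisher information. We need instead a joint bound for all messages that holds with exponentially high probability.

**Lemma 2.** *Let $N_1,\dots,N_n\sim\mathcal N(1)$ be independent. Let $M_i$ be a function of $(N_i,M_1,\dots,M_{i-1})$ with at most $e^{PR_i}$ values. Let $V$ be a subspace of dimension at most $m$ determined by $M=(M_1,\dots,M_n)$, with orthogonal projection $\Pi_V$. For each $\eta>0$ there is $c=c(n,m,\eta)>0$ such that, for large $P$, with probability at least $1-e^{-cP}$,*

$$\Big\|\Pi_V\sum_iz_iN_i\Big\|^2\le\sum_i(\rho_i+\eta)z_i^2\quad\text{for all }z\in\mathbb R^n.\tag{12}$$

*Proof:* Fix $\gamma\in(0,1)$ and let $\mu=\mathcal N(1)$. Let $\mathcal T$ be the event that the Gram matrix of the $N_i$ is entrywise within $\gamma$ of $I$. Its complement has exponentially small probability.

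For each value of $M$, split the shell $\{x:|\|x\|^2-1|\le\gamma\}$ into pieces whose images under $\Pi_V$ have diameter at most $\gamma$. The number of pieces needed depends only on $m$ and $\gamma$. Count the complement of the shell as one more piece. An *atom* is an event that specifies $M$ and the piece containing each $N_i$.

A value of $M$ corresponds to a product set $B_1\times\dots\times B_n$. So an atom is a product $C_1\times\dots\times C_n$ with $C_i\subseteq B_i$. Call the atom *good* if

- (a) every $C_i$ lies in the shell;
- (b) $\mu(C_i)\ge e^{-P(R_i+\gamma)}$ for every $i$;
- (c) $\Pr(\mathcal T^c\mid\text{atom})\le\gamma$.

Conditions (a) and (c) fail with exponentially small probability, the latter by Markov's inequality. The same holds for (b). Indeed, given the earlier messages, $\mu(B_i)<e^{-P(R_i+\gamma/2)}$ has probability at most $e^{-P\gamma/2}$. Given $M$, the event $\mu(C_i)<e^{-P\gamma/2}\mu(B_i)$ has probability at most $e^{-P\gamma/2}$ times the number of pieces.

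Now condition on a good atom. The $N_i$ remain independent. Let $\nu_i$ be their means and $s_i=\mathbb E\|N_i-\nu_i\|^2$. By (a) and (c), for $i\ne j$,

$$|\langle\nu_i,\nu_j\rangle|=|\mathbb E\langle N_i,N_j\rangle|\le3\gamma.$$

A Gaussian maximizes differential entropy at a given variance, so

$$\frac P2\log\frac{2\pi es_i}P\ge\log\mu(C_i)+\frac P2\log\frac{2\pi}P+\frac P2\,\mathbb E\|N_i\|^2 .$$

Thus $s_i\ge e^{-2R_i-3\gamma}$, and $\|\nu_i\|^2\le1+\gamma-s_i\le\rho_i+4\gamma$. It follows that

$$\Big\|\sum_iz_i\nu_i\Big\|^2\le\sum_i(\rho_i+4n\gamma)z_i^2.$$

Finally, $\|\Pi_V(N_i-\nu_i)\|\le\gamma$ everywhere on the atom. Taking $\gamma$ small gives (12). ∎

## Appendix C: Structure of a Protocol and Proof of Theorem 2

### A. Separating the Protocol from the Instance

Number the $n=KT$ messages by $i$, and let $g_i,\sigma_i,R_i,D_i$ refer to the sender of message $i$. Let $w_i$ be the model at which its gradient is computed, and let $w_{n+1}$ be the output. In Lemmas 3 and 4, $w_i$ may be any function of the earlier messages and the common randomness.

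Run the protocol on the instance (2) with $U$ uniformly distributed, and multiply all vectors by $U^\top$. In these coordinates the raw gradients are $y_i=g_i(w_i)+N_i$, and the $N_i$ are independent of $U$.

Apply Gram–Schmidt to $w_1,y_1,\dots,w_n,y_n,w_{n+1}$ to get orthonormal vectors $f_1,\dots,f_{2n+1}$. If $w_i$ lies in the span of the earlier $f_m$, choose $Uf_{2i-1}$ by orthonormalizing the first standard basis vector outside the span of the earlier $Uf_m$. Put $e_i=f_{2i-1}$. Let $p_i\in\mathbb R^{2i-1}$ and $q_i\in\mathbb R^{2i}$ be the coordinate rows of $w_i$ and $y_i$, padded with zeros when necessary.

For $h\in[0,\frac12)$, the *$h$-run* gives the encoder, in place of $y_i$, the vector

$$\tilde y_i=(1+\zeta_{i,0})\Big(y_i+\sum_{m<2i}\zeta_{i,m}f_m\Big),\tag{13}$$

where the $\zeta$'s are independent and uniform on $[-h,h]$. Using $\tilde y_i$ in place of $y_i$ does not change the vectors $f_m$, and whp $\|\tilde y_i-y_i\|\le Ch$.

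Let $\tilde q_i$ be the coordinate row of $\tilde y_i$, and $J_h(\cdot\mid q_i)$ its conditional law. For $h>0$ this law has a density that is almost everywhere continuous in $q_i$. By Scheffé's lemma, $J_h(\cdot\mid q)$ is continuous in total variation wherever the last coordinate of $q$ is positive.

The next lemma reveals a random rotation one direction at a time. This is a familiar device in oracle lower bounds; see [16] for a related simulation argument.

**Lemma 3.** *There is a randomized machine, the core, that depends on the protocol but not on the instance, such that the $h$-run can be generated as follows. At step $i$:*

1. *The core emits $p_i$.*
2. *Draw $E_i\sim\mathcal N(1)$ independently of the past. Let $e_i$ be its normalized projection orthogonal to $f_1,\dots,f_{2i-2}$, and set $w_i=\sum_mp_{i,m}f_m$.*
3. *If $i\le n$, form $y_i,f_{2i},q_i$ and give the core $\tilde q_i\sim J_h(\cdot\mid q_i)$.*

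*Proof:* Fix the common randomness, the noises and the $\zeta$'s. Reveal the pairs $(f_m,Uf_m)$ in order. We claim that $U$ remains uniform among the orthogonal matrices consistent with the revealed pairs.

If $m=2i-1$, the protocol computes $Uw_i$ from its inputs $U\tilde y_j=\sum_l\tilde q_{j,l}Uf_l$, $j<i$. So $p_i$ and $Uf_m$ are already determined, and $f_m$ is uniform on the unit sphere orthogonal to its predecessors.

If $m=2i$, then $f_m$ is already determined, and $Uf_m$ is uniform on the unit sphere orthogonal to its predecessors. In both cases the claim is preserved.

The core holds the common randomness and the vectors $Uf_m$. It draws those with even index itself, and it runs the encoders and the server on the inputs $\sum_l\tilde q_{j,l}Uf_l$. ∎

### B. Size of the Residuals

Let $\mathsf Q$ be the lower triangular matrix whose rows are the coordinates of $e_1,y_1,\dots,y_n,e_{n+1}$. It is almost surely invertible, so there is a unique expansion

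$$w_i=\sum_{j<i}a_{ij}y_j+\sum_{j\le i}b_{ij}e_j.\tag{14}$$

The coefficients are the entries of $p_i\mathsf Q^{-1}$. They depend only on $p_i,q_1,\dots,q_{i-1}$, and $b_{ii}=p_{i,2i-1}$. Write $\mathsf A=(a_{ij})$ and $\mathsf B=(b_{ij})$.

Since $N_i$ and $E_i$ are fresh Gaussian vectors, we have two facts.

- **(F1)** Whp $\|y_i\|\le G+2\sigma_i$ and $q_{i,2i}\ge\sigma_i/2$. Hence whp $\mathsf Q,\mathsf Q^{-1},\mathsf A,\mathsf B$ have norms at most $C$.
- **(F2)** We have $e_i=E_i+o_p(1)$. Hence the Gram matrix of all the $N_j/\sigma_j$ and $e_j$ is $I+o_p(1)$.

Because $D_i<\underline D_i$, we can fix $\beta_i$ with

$$\max(0,D_i-\sigma_i^2)<\beta_i<\frac{\sigma_i^2}{e^{2R_i}-1}.$$

Let $\Lambda=\mathrm{diag}(\beta_1,\dots,\beta_n)$.

**Lemma 4.** *There are $\kappa,h_0>0$ such that, for each $h\le h_0$, the $h$-run satisfies*

$$\mathsf A\Lambda\mathsf A^\top\preceq(1-\kappa)\,\mathsf B\mathsf B^\top\tag{15}$$

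*with probability at least $1-Ch^2-o(1)$.*

*Proof:* Choose $\eta,\kappa>0$ such that $r_i=\rho_i+2\eta<1$ and $\beta_i\le(1-2\kappa)\sigma_i^2(1/r_i-1)$.

Condition on $U$ and the common randomness. The subspace $V$ spanned by all the $w_i$ and $g_i(w_i)$ is then a function of the messages. Let $\mathcal B$ be the event that (12) fails for the vectors $(\tilde y_i-g_i(w_i))/\sigma_i$. It is determined by $\tilde y_1,\dots,\tilde y_n$. For $h=0$, Lemma 2 gives $\Pr(\mathcal B)\le e^{-cP}$.

Let $h>0$. Given the earlier inputs, $\tilde y_i$ is a mixture of Gaussians. Each has mean within $Ch$ of $g_i(w_i)$ and covariance $(1+\zeta_{i,0})^2\sigma_i^2I/P$. By convexity and the chain rule, the relative entropy of the input sequence with respect to that of the $0$-run is at most $Ch^2P$. Data processing gives

$$\Pr(\mathcal B)\le\frac{Ch^2P+\log2}{cP}.$$

Also $\|\tilde y_i-y_i\|\le Ch$ whp. So, for small $h$, with probability at least $1-Ch^2-o(1)$,

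$$\Big\|\Pi_V\sum_jz_jN_j/\sigma_j\Big\|^2\le\sum_jr_jz_j^2\quad\text{for all }z.$$

Work on this event. For $\lambda\in\mathbb R^{n+1}$, put $\alpha_j=\sigma_j(\mathsf A^\top\lambda)_j$ and $\theta=\mathsf B^\top\lambda$. By (14),

$$v=\sum_i\lambda_i\Big(w_i-\sum_ja_{ij}g_j(w_j)\Big)=\sum_j\alpha_jN_j/\sigma_j+\sum_j\theta_je_j,$$

and this vector lies in $V$. Let $u=\sum_j(\alpha_j/r_j)N_j/\sigma_j$. Expanding $\|v-\Pi_Vu\|^2\ge0$ gives $\|v\|^2\ge2\langle v,u\rangle-\|\Pi_Vu\|^2$. By (F2), uniformly in $\lambda$,

$$\|\alpha\|^2+\|\theta\|^2\ge\sum_j\frac{\alpha_j^2}{r_j}-o_p(1)\big(\|\alpha\|^2+\|\theta\|^2\big).$$

Since each $r_j<1$, this yields $\sum_j(1/r_j-1)\alpha_j^2\le(1+o_p(1))\|\theta\|^2$. The choice of $\kappa$ now gives (15). ∎

### C. Proof of Theorem 2

Take $h=0$. Let $\mathcal C$ be the compact set of pairs $(\mathsf A,\mathsf B)$ that have the triangular form in (14), have equal rows within each round, obey the bounds in (F1), and satisfy (15). By uniqueness of (14) and Lemma 4, the protocol's pair lies in $\mathcal C$ whp.

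For a fixed pair in $\mathcal C$, define

$$x_i=\mathrm{Proj}\Big(\sum_{j<i}a_{ij}\big(g_j(x_j)+N_j\big)+\sum_{j\le i}b_{ij}E_j\Big),\qquad\Psi(\mathsf A,\mathsf B)=\ell(x_{n+1}).$$

The Gaussian terms of this recursion have covariance matrix

$$\mathsf A\,\mathrm{diag}(\sigma_j^2)\,\mathsf A^\top+\mathsf B\mathsf B^\top\succeq\mathsf A\,\mathrm{diag}(D_j)\,\mathsf A^\top .$$

The vectors $O_s$ in (8) can supply the difference. Hence $\mathbb E\Psi(\mathsf A,\mathsf B)$ is the expected criterion of a $T$-round linear method with bounded coefficients.

The function $\Psi$ is $C$-Lipschitz in the Gaussian vectors, so its variance is $O(1/P)$ by the Gaussian Poincaré inequality. It is also Lipschitz in $(\mathsf A,\mathsf B)$, with constant $C(1+\sum\|N_j\|+\sum\|E_j\|)$. Using finite nets of $\mathcal C$, we get $\sup_{\mathcal C}|\Psi-\mathbb E\Psi|=o_p(1)$.

At the protocol's own pair, (14), (F2) and induction give $x_i=w_i+o_p(1)$. Since $\ell$ is bounded and Lipschitz, $\epsilon_P\ge\min_{\mathcal C}\mathbb E\Psi-o(1)$. ∎

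## Appendix D: Converse in Theorem 1

Fix a sequence of protocols. Let $r_P(\delta)$ be its worst-case expected criterion at error level $\delta$, and fix a small $h>0$.

### A. Preparation

Replace each $w_i$, including the output, by $(1-1/P)w_i+\xi_i/P$, where the $\xi_i$ are independent and uniform on $\mathcal W$. Leave the encoders unchanged. Now $b_{ii}>0$ almost surely, and points in the same round differ by at most $2A/P$.

Given $U$, the $h$-run of this modified protocol is a run of the original protocol on a rotated instance, with the output moved by $o(1)$. Its numerical errors can be computed from the broadcast models, the noises and the private variables $\xi,\zeta$. Their norms are at most $C_0h$ whp, for a constant $C_0$. Replacing larger errors by zero changes the run with probability $o(1)$. By rotation invariance of the problem, the $h$-run therefore satisfies

$$\mathbb E\,\ell(w_{n+1})\le r_P(C_0h)+o(1).\tag{16}$$

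Put $\mathsf C=(c_{ij})=\mathsf B^{-1}\mathsf A$, so that $c_{ij}=0$ for $j\ge i$. Let $\mathsf S=(s_{ij})$ be the lower triangular Cholesky factor of $I-\mathsf C\Lambda\mathsf C^\top$. It is defined row by row, as long as the leading blocks are positive definite. Row $i$ of each matrix depends only on $p_1,\dots,p_i$ and $q_1,\dots,q_{i-1}$. Condition (15) says that $I-\mathsf C\Lambda\mathsf C^\top\succeq\kappa I$.

### B. The Simulator

The simulator receives the observations (3) with variances $\mathbf D$. Since $D_i-\sigma_i^2<\beta_i$, the $2\times2$ matrix

$$\mathrm{diag}(\beta_i,\beta')-(D_i-\sigma_i^2)\mathbf 1\mathbf 1^\top$$

is positive semidefinite for a large constant $\beta'$. The simulator adds noise with this covariance to two copies of its $i$th observation. On an enlarged probability space, the results can be written as

$$X_i=g_i(x)+N_i+Z_i+\Delta_i,\qquad X_i'=g_i(x)+N_i+Z_i'+\Delta_i .$$

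Here $x$ is the broadcast model, and $N_i,Z_i,Z_i'$ are independent with laws $\mathcal N(\sigma_i^2),\mathcal N(\beta_i),\mathcal N(\beta')$. The second copy is used only to measure inner products.

The simulator also draws independent $O_i\sim\mathcal N(1)$ and runs the core of the modified protocol. Step $i$ is as follows.

1. Take $p_i$ from the core. Compute row $i$ of $\hat{\mathsf A},\hat{\mathsf B},\hat{\mathsf C},\hat{\mathsf S}$ by the rules above, with the earlier estimates $\hat q_j$ in place of $q_j$.
2. Set
$$v_i=\sum_{j<i}\hat c_{ij}X_j+\sum_{j\le i}\hat s_{ij}O_j,\qquad x_i=\mathrm{Proj}\Big(\sum_{j\le i}\hat b_{ij}v_j\Big).$$
If $i=n+1$, output $x_i$ and stop. Otherwise, broadcast $x_i$ if step $i$ opens a round.
3. Estimate the Gram matrix of $e_1,y_1,\dots,e_i,y_i$. To do so, substitute $v_j-\sum_l\hat c_{jl}y_l$ for $e_j$ and expand. Replace $\langle v_j,y_l\rangle$ by $\langle v_j,X_l'\rangle$, and $\langle y_j,y_l\rangle$ by $\langle X_j',X_l'\rangle-\beta'\mathbb 1\{j=l\}$.
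4. Let $\hat q_i$ be the last row of the Cholesky factor of this estimate. Give the core a sample from $J_h(\cdot\mid\hat q_i)$.

If a matrix to be factored is not positive definite, the simulator aborts and outputs $0$. It uses $T$ rounds and does not depend on the instance.

### C. Analysis

Take any sequence of instances and any numerical errors of level $\delta_P\to0$.

*A hybrid experiment.* Alongside the simulator, generate a *shadow* run by the steps of Lemma 3. It uses the same core, the same $N_i$, and

$$E_i=\sum_{j<i}c_{ij}Z_j+\sum_{j\le i}s_{ij}O_j,\tag{17}$$

with coefficients computed from the shadow's own coordinates. Once $\mathsf S$ ceases to be defined, it uses fresh Gaussian vectors instead. In the hybrid, the core receives the shadow's sample from $J_h(\cdot\mid q_i)$. The simulator makes all its other computations as before, but does not influence the core.

Condition on the core's randomness, the $N_j$ and the $\zeta$'s. The rows of $[\mathsf C\Lambda^{1/2}\ \ \mathsf S]$ are orthonormal. So $E_i$ is a unit-norm combination of the independent $\mathcal N(1)$ vectors $Z_j/\sqrt{\beta_j}$ and $O_j$, with a coefficient row orthogonal to the earlier rows. This row depends on those vectors only through $E_1,\dots,E_{i-1}$.

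By successive Gaussian conditioning, the $E_i$ are independent $\mathcal N(1)$ vectors under this conditioning. Hence the shadow has exactly the law of the $h$-run. It is also independent of the $Z_j'$.

*The simulator follows the shadow.* Let $\mathcal A$ be the event that the shadow satisfies (15). We show by induction that, on $\mathcal A$, whp there is no abort and

$$x_i=w_i+o_p(1),\qquad\hat q_i=q_i+o_p(1).\tag{18}$$

Assume this holds before step $i$, and restrict all matrices to the blocks available at step $i$. By (F1), $\mathsf Q\hat{\mathsf Q}^{-1}=I+o_p(1)$. Order the indices so that the $e_j$ precede the $y_j$. Then

$$[\hat{\mathsf B}\ \ \hat{\mathsf A}]=[\mathsf B\ \ \mathsf A]\,(I+o_p(1))=\mathsf B\,[I\ \ \mathsf C]\,(I+o_p(1)).$$

On $\mathcal A$, the matrix $\mathsf C$ is bounded. Therefore $\hat{\mathsf B}=\mathsf B(I+o_p(1))$ and $\hat{\mathsf C}=\mathsf C+o_p(1)$, however ill-conditioned $\mathsf B$ may be. The margin $\kappa$ then gives $\hat{\mathsf S}=\mathsf S+o_p(1)$.

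The fields are Lipschitz, so the induction hypothesis gives $X_j=y_j+Z_j+o_p(1)$ for $j<i$. By (17) and (F2),

$$v_i=\sum_{j<i}c_{ij}y_j+e_i+o_p(1).$$

Since $\mathsf B\mathsf C=\mathsf A$ and $w_i\in\mathcal W$, equation (14) gives $x_i=w_i+o_p(1)$.

Next, $X_j'=y_j+Z_j'+o_p(1)$ for $j\le i$. The $Z_j'$ are independent of the shadow, so they are asymptotically orthogonal to its vectors and to one another. The estimate in step 3 is thus within $o_p(1)$ of the true Gram matrix. The Cholesky factor of that matrix is a leading block of $\mathsf Q$, with last row $q_i$. By (F1), the factorization is stable, so $\hat q_i=q_i+o_p(1)$. This proves (18).

*Removing the hybrid.* Run the true simulator and the hybrid with the same randomness. Couple the samples given to the core maximally, for as long as they agree. Until the first disagreement, the simulator makes identical computations in both experiments.

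The probability of a first disagreement or abort at step $i$ is at most the hybrid expectation of

$$\big\|J_h(\cdot\mid\hat q_i)-J_h(\cdot\mid q_i)\big\|_{\rm TV},$$

counted as $1$ after an abort. By (18), (F1) and continuity of $J_h$, this is at most $\Pr(\mathcal A^c)+o(1)$. Lemma 4 bounds $\Pr(\mathcal A^c)$ by $Ch^2+o(1)$.

Combining this with (16) and (18), the true simulator has expected criterion at most

$$r_P(C_0h)+Ch^2+o(1).$$

This holds for every sequence of instances and errors with $\delta_P\to0$. A diagonal argument therefore gives

$$\mathcal G_T(\mathbf D)\le\limsup_{P\to\infty}r_P(C_0h)+Ch^2 .$$

Let $h\downarrow0$ and take the infimum over protocols. This proves the left inequality in (7). ∎
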